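# INPUT NOISE AND GENERALIZATION IN GENERIC RELU RECURRENT NETWORKS WITH BOUNDED STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for recurrent neural networks (RNNs) deteriorate quickly with the sequence length $L$ once the recurrent matrix has norm above one. We show that, for generic weights, Gaussian noise added only to the inputs reduces this dependence to $\log L$, even when the inputs are scalars. We treat ReLU networks, counting a run whose state exceeds a fixed threshold as an error, and clipped ReLU networks. Weights and clean inputs are bounded, the noise is also present at test time, and the training loss is averaged over it. The required sample size is linear in the number of parameters and logarithmic in a *gradient ratio*, which compares hidden gradients with input gradients. We prove that this ratio is finite outside a proper algebraic set of weights, however unstable the network is. Under the same conditions, the gradient of the averaged loss is $O(L\sqrt{\log L})$. For networks that are robust to input perturbations, and are run on slightly displaced test inputs, we obtain a bound that does not depend on $L$ at all. Lower bounds show that the factor $\log L$ in the noise bound is necessary, and that it becomes $L$ without genericity.

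## 1 INTRODUCTION

An RNN applies the same matrix $W$ at every step. If $\|W\|>1$, a change of size $\|W\|^{-L}$ in the weights can change the prediction on a sequence of length $L$. This sensitivity causes exploding gradients, and it also limits generalization. In this regime the bounds of Zhang et al. (2018), Chen et al. (2020) and Cheng et al. (2024) grow polynomially or exponentially in $L$. Some growth is unavoidable, because an RNN with $w$ parameters can have VC dimension $\Omega(wL)$ (Koiran & Sontag, 1998).

Noise is a common remedy. Tu et al. (2020) gave a generalization bound for ReLU RNNs trained with Gaussian input noise. It is exponential in $L$ when the matrix 1-norm of $W^T$ exceeds one, and they asked for a bound without this exponential. Fathollah Pour & Ashtiani (2023) reached $\log L$ for sigmoid networks, but they inject independent noise at every neuron. Lim et al. (2021) also perturb the hidden state. Input noise is much weaker. At each step it reaches only $d$ of the $m$ hidden directions, and a network can cancel it exactly.

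We start from the structural lemma of Tu et al. (2020). For a ReLU RNN without bias, it equates the derivative of the output along the parameter vector with $\sum_t(L+2-t)(\partial y_L/\partial x_t)x_t$. So one particular change of the weights can be imitated by a change of the inputs. We prove that for generic weights, on runs that stay bounded and away from the kinks of the activation, *every* small change of the weights can be undone by a change of the inputs. The size of this change per step does not depend on $L$.

Our contributions are the following. The bounds assume bounded weights and clean inputs, and they count a ReLU run that exceeds a threshold $H$ as an error.

- We define the gradient ratio $\kappa$ and prove that it is finite outside a proper algebraic set, for all $m$ and $d$. We also bound it for a Gaussian perturbation of arbitrary weights (Theorem 1).
- We show that $O(w\log(\kappa/\gamma))$ samples suffice, at all lengths, for a network that is robust to input perturbations of size $\gamma$ on its training set. Here and below, other logarithmic terms are omitted. Test inputs are first moved slightly, away from the kinks (Theorem 2).
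- For input noise of level $\sigma$, used in training and in testing, we show that the averaged loss is $O(L\sqrt{\log L})$-Lipschitz on weights with bounded $\kappa$. As a result, $O(w\log(L\kappa/\sigma))$ samples suffice (Theorems 3 and 4).
- We prove lower bounds, for $d=m$, showing that the logarithms of $L$, $\kappa$, $1/\sigma$ and $1/\gamma$ are all needed (Theorem 5).

Section 2 fixes the setting. Section 3.1 introduces the gradient ratio, Sections 3.2 and 3.3 give the two generalization bounds, and Section 3.4 analyzes them. All proofs are in the appendices.

## 2 PRELIMINARIES

Let $\theta=(U,W,V,b)$ with $U\in\mathbb R^{m\times d}$, $W\in\mathbb R^{m\times m}$, $V\in\mathbb R^{k\times m}$ and $b\in\mathbb R^m$. There are $w=m(m+d+k+1)$ parameters. On an input $x=(x_1,\dots,x_L)$, the network computes

$$h_0=0,\qquad g_t=Ux_t+Wh_{t-1}+b,\qquad h_t=\rho(g_t),\qquad y_L=Vh_L. \tag{1}$$

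The case $b=0$ with ReLU activation is the model of Tu et al. (2020). The margin at a label $y\in\{1,\dots,k\}$ is $\mathcal M_\theta(x,y)=[y_L]_y-\max_{y'\ne y}[y_L]_{y'}$. The ramp function is $\Phi_\alpha(s)=\min\{1,\max\{0,1-s/\alpha\}\}$.

Fix $H\ge1$. Every result holds for both of the following models.

- **ReLU.** Here $\rho(s)=\max\{s,0\}$. A run *overflows* if some $[g_t]_i$ exceeds $H$. The loss $\ell_\theta(x,y)$ is $1$ if the run overflows, and $\Phi_\alpha(\mathcal M_\theta(x,y))$ otherwise.
- **Clipped ReLU.** Here $\rho=\rho_H$, where $\rho_H(s)=\min\{\max\{s,0\},H\}$, and $\ell_\theta(x,y)=\Phi_\alpha(\mathcal M_\theta(x,y))$.

In both models the loss dominates the classification error. The two runs agree until the first overflow, so both losses are functions of the clipped run. From now on, $g_t$ and $h_t$ refer to the clipped run. Its *clearance* is

$$\mathrm{cl}_\theta(x)=\min_{t,i}\ \mathrm{dist}([g_t]_i,\{0,H\}).$$

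We write $\|\cdot\|$ for the Euclidean and spectral norms, $|x|=\max_t\|x_t\|$ for sequences, and $\|\theta\|=\max\{\|U\|,\|W\|,\|V\|,\|b\|\}$. The $i$-th row of $U$ is $U_i$. A *mask* is a diagonal $m\times m$ matrix with entries in $\{0,1\}$.

Throughout, $B\ge2$ and $\alpha,\gamma,\sigma,\delta\in(0,1]$. The sample $(x^1,y^1),\dots,(x^n,y^n)$ is drawn i.i.d. from a distribution on which $|x|\le B$. The letters $C$ and $c$ denote positive absolute constants.

## 3 MAIN RESULT

### 3.1 Gradient Ratio for RNNs

**Definition 1.** *A unit backward pass consists of an integer $N\ge0$, masks $D_1,\dots,D_N$ and vectors $p_0,\dots,p_N\in\mathbb R^m$ such that $\|p_N\|\le1$ and*

$$\|p_{t-1}-W^TD_tp_t\|\le1,\qquad \|U^TD_tp_t\|\le1\qquad(1\le t\le N).$$

*Let $\kappa_0$ be the supremum of $\|p_0\|$ over all unit backward passes. The gradient ratio is*

$$\kappa(\theta)=\max\{\kappa_0,\ \max_i\|U_i\|^{-1}\}\in[1,\infty].$$

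*We put $\Theta_K=\{\theta:\|\theta\|\le B,\ \kappa(\theta)\le K\}$.*

**Remark 1.** When a loss $\sum_t\langle c_t,h_t\rangle$ with $\|c_t\|\le1$ is backpropagated, $p_t$ is the gradient at $h_t$ and $U^TD_tp_t$ is the gradient at $x_t$. A finite ratio allows gradients to explode. It only requires that the explosion also appear in the input gradients. The ratio does not depend on $L$.

**Lemma 1.** *The function $1/\kappa$ is 1-Lipschitz in $\theta$. If $\|W\|<1$, then $\kappa_0\le1/(1-\|W\|)$. If $\|U^Tz\|\ge\mu\|z\|$ for all $z$, then $\kappa_0\le1+\|W\|/\mu$.*

The last two statements cover stable networks and networks whose inputs reach every hidden direction at once. Our first theorem shows that neither property is needed.

**Theorem 1 (Generic networks have finite gradient ratio).** *Let $m,d\ge1$ and $r=\lceil m/d\rceil$.*

*(a) There is a nonzero polynomial in the entries of $(W,U)$ such that $\kappa<\infty$ wherever it does not vanish.*

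*(b) Let $(W,U)$ be obtained from arbitrary fixed matrices by adding independent $N(0,\tau^2)$ entries, where $0<\tau\le1$. Then*

$$\mathbb P\Big(\|W\|,\|U\|\le B\ \text{ and }\ \kappa>(mB/\tau)^{Cr^2}\delta^{-2}\Big)\le\delta .$$

Only $\log\kappa$ enters our generalization bounds. For the weights in (b), at fixed confidence, it is $O(\log(mB/\tau))$ when $m/d$ is bounded, and $O(m^2\log(mB/\tau))$ for scalar inputs.

**Remark 2.** If all masks were the identity, (a) would follow from Kalman's rank condition. The difficulty is that the masks may switch arbitrarily and may be singular. Babaali & Egerstedt (2003) studied how to decide controllability along all switching sequences. Albertini & Dai Pra (1995) and Sontag & Sussmann (1997) proved accessibility and controllability results for sigmoidal RNNs. Those rely on independence or tail properties of the activation that ReLU lacks. We instead find a short window in which the number of active units does not fall too fast, and apply a small-ball estimate there.

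### 3.2 Generalization Bound for RNNs with an Input Margin

By duality, a bound on backward passes lets the inputs cancel any disturbance of the state.

**Lemma 2.** *Let $\kappa(\theta)\le K<\infty$ and fix masks $D_1,\dots,D_L$. There is a linear map $(f_1,\dots,f_L)\mapsto(v_1,\dots,v_L)$, with $v_t$ depending only on $f_1,\dots,f_{t-1}$, such that the solution of*

$$e_0=0,\qquad e_t=D_t(We_{t-1}+Uv_t)+f_t$$

*satisfies $|e|,|v|\le\sqrt mK^2|f|$.*

We apply this to the disturbance caused by changing the weights.

**Lemma 3 (Weight perturbations are input perturbations).** *Let $\theta,\theta'\in\Theta_K$ with $K<\infty$, and define*

$$\Delta(x)=3B\sqrt mK^2\,\|\theta-\theta'\|\,(\sqrt mH+1+|x|),\qquad \mathcal G=\{x\in\mathbb R^{Ld}:\mathrm{cl}_\theta(x)>\Delta(x)\}.$$

*There is an injective, volume-preserving, piecewise affine map $\Psi:\mathcal G\to\mathbb R^{Ld}$ such that, for all $x\in\mathcal G$ and all $y$,*

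$$|\Psi x-x|\le\Delta(x),\qquad \mathrm{cl}_{\theta'}(\Psi x)\ge\mathrm{cl}_\theta(x)-\Delta(x),\qquad |\ell_{\theta'}(\Psi x,y)-\ell_\theta(x,y)|\le\frac{2\Delta(x)}\alpha .$$

The derivative of $\Psi$ may have exponentially large entries. However, it is triangular with unit diagonal, so its determinant is exactly one.

Lemma 3 needs some clearance, which a small displacement of the input provides. A *nudge* of $x$ is a sequence $\hat x$ with $|\hat x-x|\le\gamma/2$ and $\mathrm{cl}_\theta(\hat x)\ge\gamma/(8md\,\kappa(\theta))$.

**Lemma 4.** *Let $\kappa(\theta)<\infty$. For every $g\in\mathbb R^m$ there is $v$ with $\|v\|\le\gamma/2$ such that every coordinate of $g+Uv$ is at distance at least $\gamma/(8md\,\kappa(\theta))$ from $\{0,H\}$. Hence a nudge exists and can be built one step at a time.*

Define the robust loss $\ell^\gamma_\theta(x,y)=\sup_{|x'-x|\le\gamma}\ell_\theta(x',y)$.

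**Theorem 2.** *Let the sequences have arbitrary, possibly unbounded, lengths. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le B$ and $\kappa(\theta)<\infty$ satisfies*

$$\mathbb P(\text{some nudge of }x\text{ is misclassified})\le\frac1n\sum_{i=1}^n\ell^\gamma_\theta(x^i,y^i)+C\sqrt{\frac{w\log\frac{nmdBH\kappa(\theta)}{\gamma\alpha}+\log\frac1\delta}{n}} .$$

**Remark 3.** The input-margin bounds of Sokolić et al. (2017) are exponential in the dimension of the data, which here can be $Ld$. Wei & Ma (2020) avoid this by assuming a margin at all layers, whereas Theorem 2 assumes none in the hidden states. Using a larger radius in training than in testing is in the spirit of tolerant learning (Ashtiani et al., 2023).

### 3.3 Generalization Bound for Training with Random Noise

Let $\epsilon\sim N(0,I_{Ld})$, and define the averaged loss

$$\bar\ell_\theta(x,y)=\mathbb E_\epsilon\,\ell_\theta(x+\sigma\epsilon,y).$$

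This is the training objective when fresh noise is drawn each time an example is used. Noise provides clearance with high probability, so no nudge is needed. Since $\Psi$ preserves volume and moves points little, it almost preserves the law of the noisy input.

**Theorem 3.** *Let $|x|\le B$ and $K<\infty$. For all $\theta,\theta'\in\Theta_K$,*

$$|\bar\ell_\theta(x,y)-\bar\ell_{\theta'}(x,y)|\le\Gamma_K\|\theta-\theta'\|,\qquad \Gamma_K=\frac{Cm^2dB^2HK^3}{\sigma\alpha}\,L\sqrt{\log(2L)} .$$

**Theorem 4 (Generalization with input noise).** *With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le B$ and $\kappa(\theta)<\infty$ satisfies*

$$\Big|\mathbb E\,\bar\ell_\theta(x,y)-\frac1n\sum_{i=1}^n\bar\ell_\theta(x^i,y^i)\Big|\le C\sqrt{\frac{w\log\frac{nLmdBH\kappa(\theta)}{\sigma\alpha}+\log\frac1\delta}{n}} . \tag{2}$$

*The probability of misclassifying $x+\sigma\epsilon$ is at most $\mathbb E\,\bar\ell_\theta(x,y)$.*

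**Remark 4.** The noise may be restricted to some of the input coordinates, even a single one. One then computes $\kappa$ from the corresponding columns of $U$. The proofs are the same, with $\Psi$ acting on those coordinates only.

**Comparison with existing results.** The noise bound of Tu et al. (2020) contains the factor $\|W^T\|_1^L$. It also contains $\|X^T\|_1/n$, where the columns of $X$ are the noisy inputs. This is the largest empirical mean of the absolute value of an input coordinate, so it does not tend to zero with $n$. Bound (2) has neither term. On the other hand, their bound concerns clean test inputs and one noise draw per example, and it has no explicit factor $w$.

Wei & Ma (2019) avoid the exponential for smooth activations when the Jacobians on the training data are small. Bound (2) allows them to be exponentially large.

The closest result is the $\tilde O(w\log(L/\sigma))$ bound of Fathollah Pour & Ashtiani (2023). It holds for sigmoid networks with arbitrary weights and noise at every neuron, and they leave ReLU open. Their proof compares networks in total variation, one layer at a time. This is not possible for input noise with $d<m$. Given the previous state, the laws of $g_t$ for two nearby networks typically lie on different affine subspaces, so they are mutually singular. We compare whole runs by shifting the noise instead. This idea comes from the theory of hypoelliptic diffusions (Bismut, 1981; Hairer & Mattingly, 2006). To our knowledge, (2) is the first bound for unstable RNNs that is logarithmic in $L$ and uses input noise alone.

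### 3.4 Analysis of Generalization Bound

#### 3.4.1 Generalization and Sequence Length

A class *shatters* a set of sequences, for a given loss, if for every binary labelling some member has loss at most $0.03$ on each sequence. If $N$ sequences are shattered, take the uniform distribution on them and a random labelling. Any learner with $n\le N/2$ samples then has expected error at least $1/4$.

**Theorem 5.** *There are absolute constants $C,c$ for which the following holds. Let $m,L\ge C$, $d=m$, $k=2$, $B=Cm$, $H=6$, $\alpha=1$ and $\sigma_0=(8\log(200mL))^{-1/2}$.*

*(a) Let $\gamma\le1/2$ and $2B\le K\le\infty$, and suppose that*

$$N=\min\Big\{L-2,\ \Big\lfloor\log_6\frac{K}{2B\gamma}\Big\rfloor-2\Big\}\ge1 .$$

*Then $\Theta_K$ shatters at least $cm^2N$ sequences, both for $\ell^\gamma$ and for $\bar\ell$ with $\sigma=2\gamma\sigma_0$.*

*(b) If $C\log L\le m\le L$, then $\Theta_{2B}$ shatters at least $cm^2\log L$ sequences for $\bar\ell$ with $\sigma=\sigma_0$.*

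In the setting of (b), Theorems 4 and 5 show that the sample complexity of $\Theta_{2B}$, at a small constant accuracy, is of exact order $w\log L$. Part (a) shows that it rises to $\Omega(wL)$ if we drop the condition on $\kappa$ and keep the same noise. The same happens if we keep the condition and let $\sigma\to0$. So neither input noise nor genericity is enough alone.

#### 3.4.2 Generalization and Trainability

A bounded gradient ratio does not prevent exploding gradients. The networks built for Theorem 5(a) with $K=2B$ can have output derivatives of order $6^L$ on clean inputs. By Lemma 1, however, the ratio is at most $2\kappa(\theta)$ within distance $1/(2\kappa(\theta))$ of $\theta$. Theorem 3 therefore shows that, at fixed generic weights, the gradient of $\bar\ell_\theta$ is $O(L\sqrt{\log L})$ whenever it exists. This concerns the averaged objective. It does not bound the variance of a gradient computed from one noise draw.

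#### 3.4.3 Generalization and Finite Memory

An RNN with bounded states that tolerates perturbations of its state recognizes only regular languages (Casey, 1996; Maass & Orponen, 1998). For generic weights, tolerance of input perturbations already has this effect.

**Corollary 1.** *Let $\kappa(\theta)<\infty$ and let $\Sigma\subset\mathbb R^d$ be finite. Suppose that every nonempty word $x$ over $\Sigma$ has a label $y(x)$ with $\ell^\gamma_\theta(x,y(x))=0$. Then a finite automaton computes $y(\cdot)$.*

## 4 CONCLUSION

For generic ReLU RNNs with bounded states, small changes of the weights can be undone through the inputs at a cost per step that does not grow with time. Input noise therefore gives a logarithmic dependence on the length, and an input margin, with nudged test inputs, gives none. Our bounds depend on the number of parameters, and they do not cover the network run on unperturbed test inputs. We also have not shown that training keeps $\kappa$ moderate. The optimal exponent in Theorem 1(b) and the extension to gated networks remain open.

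## A PROOFS IN SECTION 3.1

### A.1 Proof of Lemma 1

Let $\eta=\|\theta-\theta'\|$ and suppose that $\kappa_0(\theta)<\infty$. Take a unit backward pass for $\theta'$ and put $M=\max_t\|p_t\|$. Dividing it by $1+\eta M$ gives a unit backward pass for $\theta$. Every tail of a pass is again a pass, so $M\le\kappa_0(\theta)(1+\eta M)$. Hence $1/\kappa_0(\theta')\ge1/\kappa_0(\theta)-\eta$, which is trivial when $\kappa_0(\theta)=\infty$. The row norms $\|U_i\|$ are also 1-Lipschitz, and the first claim follows.

The second claim follows from $\|p_{t-1}\|\le\|W\|\|p_t\|+1$. The third follows from $\|D_1p_1\|\le1/\mu$. □

### A.2 Proof of Theorem 1

Deleting columns of $U$ cannot decrease $\kappa$, so we may assume $d\le m$.

A *window* is a list of masks $E_0,\dots,E_r$. Let $a_j$ be the rank of $E_j$. The window is *admissible* if

$$a_j\ge a_0-(d-1)j/2\qquad(1\le j\le r).$$

For $z_0\in\mathrm{range}(E_0)$, put $z_j=E_jW^Tz_{j-1}$. For $s\in(0,1]$, consider the property

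$$\max_{0\le j\le r}\|U^Tz_j\|\ge s\|z_0\|\quad\text{for every admissible window and every }z_0\in\mathrm{range}(E_0). \tag{3}$$

**Lemma 5.** *If (3) holds and $\|W\|,\|U\|\le B$, then $\kappa_0\le B^{8r^2}/s$.*

*Proof.* Let $T=2r^2+r+1$ and take a unit backward pass. If $N<T$, then $\|p_0\|\le\sum_{t\le N}B^t\le B^T$.

Otherwise start at $t=T$. If the window $(D_t,D_{t-1},\dots,D_{t-r})$ is not admissible, then for some $1\le j\le r$ the integer $2(\mathrm{rank}\,D_t-\mathrm{rank}\,D_{t-j})$ exceeds $d-1$. Move to $t-j$. Each move lowers the rank by at least $d/2$, so there are at most $2m/d\le2r$ moves. We therefore reach an admissible window at some $t$ with $r+1\le t\le T$.

Put $z_0=D_tp_t$. The backward recursion gives $\|D_{t-j}p_{t-j}-z_j\|\le\sum_{i<j}B^i\le B^r$. So $\|U^Tz_j\|\le1+B^{r+1}\le B^{r+2}$, and (3) gives $\|D_tp_t\|\le B^{r+2}/s$. Continuing down to time $0$,

$$\|p_0\|\le B^T(B^{r+2}/s+1)\le B^{8r^2}/s. \qquad\square$$

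**Lemma 6.** *Let $(W,U)$ be random as in Theorem 1(b). Fix an admissible window and a unit vector $z_0\in\mathrm{range}(E_0)$, and put $q=a_0-1+d/2$. For all $s>0$,*

$$\mathbb P\big(\max_j\|U^Tz_j\|\le s\big)\le(3m\tau^{-q})^{r+1}s^q .$$

*Proof.* If $Z$ is Gaussian with covariance $\varsigma^2I_N$ and any mean, bounding the density of each coordinate gives

$$\mathbb P(\|Z\|\le t)\le(t/\varsigma)^p\qquad(t>0,\ 0\le p\le N). \tag{4}$$

Let $q_j=\max\{q-dj,0\}$, and let $J$ be the last index with $q_J>0$. Since $q<d(r+1)$, we have $J\le r$. For $1\le j\le J$, admissibility gives

$$a_j-j-q_j\ge(d-1)j/2+1-d/2\ge1/2. \tag{5}$$

Let $\lambda_0=1$, and let $\lambda_j$ be the distance from $z_j$ to the span of $z_0,\dots,z_{j-1}$. Let $u_0,u_1,\dots$ be the Gram–Schmidt orthonormalization of $z_0,z_1,\dots$.

*The randomness of $W$.* Write $W^T=W_0^T+\tau G$, where $G$ has standard Gaussian entries. We reveal $G$ one direction at a time, as in Bolthausen (2014). Condition on $Gu_0,\dots,Gu_{j-2}$. This determines $z_0,\dots,z_{j-1}$ and $u_{j-1}$. Since $u_{j-1}$ is orthogonal to the revealed directions, $Gu_{j-1}$ is still standard Gaussian. Moreover, $z_j$ is a known vector plus $\tau\lambda_{j-1}E_jGu_{j-1}$.

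Project $z_j$ onto $\mathrm{range}(E_j)\cap\{z_0,\dots,z_{j-1}\}^\perp$. The projection has norm at most $\lambda_j$. By (5), this subspace has dimension at least $q_j+1/2$. By induction, $\lambda_j>0$ almost surely for $j\le J$. By (4), conditionally,

$$\mathbb P(\lambda_j/\lambda_{j-1}\le\tau t)\le t^{q_j+1/2}.$$

Put $\pi_j=\min\{\tau,\lambda_j/\lambda_{j-1}\}$. Under the same conditioning,

$$\mathbb E\,\pi_j^{-q_j}\le\tau^{-q_j}\Big(1+\int_1^\infty t^{-1-1/(2q_j)}dt\Big)=(1+2q_j)\tau^{-q_j}\le3m\tau^{-q}. \tag{6}$$

*The randomness of $U$.* Given $W$ and $U^Tu_0,\dots,U^Tu_{j-1}$, the vector $U^Tz_j$ is Gaussian with covariance $\tau^2\lambda_j^2I_d$. Apply (4) with $p=q_j-q_{j+1}\in[0,d]$, and use $\lambda_j\ge\pi_1\cdots\pi_j$:

$$\mathbb P\big(\max_j\|U^Tz_j\|\le s\ \big|\ W\big)\le\prod_{j=0}^J\Big(\frac s{\tau\lambda_j}\Big)^{q_j-q_{j+1}}\le\Big(\frac s\tau\Big)^q\prod_{j=1}^J\pi_j^{-q_j}.$$

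Take expectations, using (6) for $j=J,\dots,1$ in turn. □

We now prove the theorem. The unit sphere of $\mathbb R^a$ has an $\varepsilon$-net of size at most $2a(1+2/\varepsilon)^{a-1}$ (Rudelson & Vershynin, 2009). For each window, take such a net in $\mathrm{range}(E_0)$ with $\varepsilon=s/B^{r+1}$.

If $\|W\|,\|U\|\le B$ and (3) fails, then some net point of some admissible window has $\max_j\|U^Tz_j\|\le2s$. There are at most $2^{m(r+1)}$ windows. Also $q\le3m/2$ and $q-(a_0-1)=d/2$. By Lemma 6, this event has probability at most

$$2^{m(r+1)}\max_{1\le a_0\le m}2m\Big(\frac{3B^{r+1}}s\Big)^{a_0-1}(3m\tau^{-q})^{r+1}(2s)^q\le(mB/\tau)^{C_1mr}s^{d/2},$$

where $C_1$ is absolute. Choose $s=(mB/\tau)^{-2C_1r^2}(\delta/2)^2$. Since $rd\ge m$, the probability is at most $\delta/2$. By (4), $\min_i\|U_i\|\le\tau\delta/(2m)$ also has probability at most $\delta/2$. Lemma 5 now gives (b).

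For (a), consider each admissible window with $a_0\ge1$, and take the Gram determinant of the linear map $z_0\mapsto(U^Tz_j)_{j\le r}$ on $\mathrm{range}(E_0)$. Multiply these determinants together and by $\prod_i\|U_i\|^2$. The product is a polynomial. It is not identically zero, by the estimate above with $\delta=1/2$ and $B$ large. Wherever it is nonzero, (3) holds for some $s>0$ and no row of $U$ vanishes. So $\kappa<\infty$ by Lemma 5. □

## B PROOFS IN SECTION 3.2

### B.1 Proof of Lemma 2

For $1\le s\le L$ and $e\in\mathbb R^m$, define

$$J_s(e)=\min_{v_{s+1},\dots,v_L}\Big(\sum_{t=s}^L\|e_t\|+\sum_{t=s+1}^L\|v_t\|\Big),\qquad e_s=e,\quad e_t=D_t(We_{t-1}+Uv_t).$$

We claim that $J_s(e)\le K\|e\|$. Write the objective as the maximum of $\sum_t\langle c_t,e_t\rangle+\sum_t\langle c'_t,v_t\rangle$ over $\|c_t\|,\|c'_t\|\le1$. Put $p_L=c_L$ and $p_{t-1}=W^TD_tp_t+c_{t-1}$. By telescoping, this expression equals

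$$\langle p_s,e\rangle+\sum_{t>s}\langle U^TD_tp_t+c'_t,\,v_t\rangle .$$

The maximum is over a compact convex set, so the minimax theorem applies. The infimum over $v$ is $-\infty$ unless $U^TD_tp_t=-c'_t$ for all $t>s$. In that case $p_s,\dots,p_L$ is a unit backward pass, so $\|p_s\|\le K$. This proves the claim.

For each $s$ and each coordinate vector $e$, fix an optimal trajectory. Its tails are optimal, so for $t<L$,

$$J_{t+1}(e_{t+1})=J_t(e_t)-\|e_t\|-\|v_{t+1}\|\le(1-1/K)J_t(e_t).$$

Hence $\|e_t\|$ and $\|v_{t+1}\|$ are at most $K(1-1/K)^{t-s}$.

Now add these trajectories, giving coefficient $[f_s]_i$ to the one that starts from the $i$-th coordinate vector at time $s$. The sum solves the required recursion, and $v_t$ involves only $f_s$ with $s<t$. Both $\|e_t\|$ and $\|v_{t+1}\|$ are at most

$$\sum_{s\le t}\|f_s\|_1K(1-1/K)^{t-s}\le\sqrt mK^2|f|. \qquad\square$$

### B.2 Proof of Lemma 3

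The *pattern* of a run with positive clearance records, for each $(t,i)$, which of $(-\infty,0)$, $(0,H)$ and $(H,\infty)$ contains $[g_t]_i$. It determines the masks $D_t=\mathrm{diag}(\rho_H'(g_t))$ and whether the run overflows. For each pattern, fix the linear map of Lemma 2 for these masks and the weights $\theta'$.

For $x\in\mathcal G$, put

$$\zeta_t=(W'-W)h_{t-1}+(U'-U)x_t+(b'-b).$$

Then $|\zeta|\le\|\theta-\theta'\|(\sqrt mH+1+|x|)$. Apply the map for the pattern of $x$ to $f_t=D_t\zeta_t$. This gives $v$ and $e$ with $|v|,|e|\le\Delta(x)/(3B)$. Define $\Psi x=x+v$, and let $g'_t,h'_t$ be the run of $\theta'$ on $\Psi x$.

We show by induction that $h'_t-h_t=e_t$. If this holds at time $t-1$, then

$$g'_t-g_t=W'e_{t-1}+U'v_t+\zeta_t,\qquad \|g'_t-g_t\|\le\Delta(x)<\mathrm{cl}_\theta(x).$$

So $g'_t$ and $g_t$ lie in the same linear pieces of $\rho_H$, and $h'_t-h_t=D_t(g'_t-g_t)=e_t$.

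The two runs thus have the same pattern, and the clearance drops by at most $\Delta(x)$. The outputs differ by at most $B\|e_L\|+\|\theta-\theta'\|\sqrt mH\le\Delta(x)$. Hence the margins differ by at most $2\Delta(x)$, and the losses by at most $2\Delta(x)/\alpha$.

On the inputs with a given pattern, $\zeta_t$ is an affine function of $x_1,\dots,x_t$. So $v_t$ is an affine function of $x_1,\dots,x_{t-1}$. There $\Psi$ is the restriction of an affine map whose matrix is triangular with unit diagonal. Such a map is injective and preserves volume. Inputs with different patterns have different images, because the pattern of $x$ under $\theta$ is that of $\Psi x$ under $\theta'$. □

### B.3 Proof of Lemma 4

Draw $v$ uniformly from $[-\gamma/(2\sqrt d),\gamma/(2\sqrt d)]^d$. Each row of $U$ has an entry of modulus at least $1/(\kappa\sqrt d)$, so $[Uv]_i$ has density at most $d\kappa/\gamma$. The probability that some coordinate of $g+Uv$ is within $\chi$ of $\{0,H\}$ is therefore at most $4m\chi d\kappa/\gamma$. This equals $1/2$ for $\chi=\gamma/(8md\kappa)$. □

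### B.4 Proof of Theorem 2

Fix $K\in\{2,4,8,\dots\}$ and put

$$\chi=\frac\gamma{8mdK},\qquad \eta=\frac{\min\{\chi/4,\ \alpha/(2n)\}}{3B\sqrt mK^2(\sqrt mH+B+2)} .$$

For $\theta'\in\Theta_K$, define

$$F_{\theta'}(x,y)=\sup\{\ell_{\theta'}(x',y):\ |x'-x|\le3\gamma/4,\ \mathrm{cl}_{\theta'}(x')\ge\chi/2\}.$$

The set is nonempty by Lemma 4. The function is semialgebraic at each length, hence measurable.

Let $\theta\in\Theta_K$ with $\|\theta-\theta'\|\le\eta$. Then $\Delta(x')\le\min\{\chi/4,\alpha/(2n)\}$ whenever $|x'|\le B+1$. Lemma 3 maps any nudge $\hat x$ for $\theta$ to a point allowed in the definition of $F_{\theta'}$. With the roles of $\theta$ and $\theta'$ exchanged, it maps any such point to within $\gamma$ of $x$. Therefore

$$\ell_\theta(\hat x,y)\le F_{\theta'}(x,y)+1/n\le\ell^\gamma_\theta(x,y)+2/n. \tag{7}$$

By volume comparison, $\Theta_K$ contains an $\eta$-net of itself with at most $(3B/\eta)^w$ points. By Hoeffding's inequality, with probability at least $1-\delta/K$, every net point $\theta'$ satisfies

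$$\Big|\mathbb EF_{\theta'}-\frac1n\sum_iF_{\theta'}(x^i,y^i)\Big|\le\sqrt{\frac{w\log(3B/\eta)+\log(2K/\delta)}{2n}} . \tag{8}$$

The failure probabilities sum to $\delta$ over all $K$. Given $\theta$, choose $K$ with $\kappa(\theta)\le K\le2\kappa(\theta)$, and combine (7) with (8). □

## C PROOFS IN SECTION 3.3

### C.1 Proof of Theorem 3

**Lemma 7.** *Let $\xi\sim N(0,1)$, $a\in\mathbb R$, $R\ge1$ and $\omega\ge0$. Then $\mathbb P(|\xi-a|\le\omega(R+|\xi|))\le4\omega R$.*

*Proof.* We may assume $\omega<1/4$. Let $z_0$ be a solution of $|z-a|\le\omega(R+|z|)$ with least modulus. Any solution $z$ satisfies $|z-z_0|\le\omega(2R+2|z_0|+|z-z_0|)$, so $|z-z_0|\le\frac83\omega(R+|z_0|)$. With $\phi$ the standard normal density, the probability is at most

$$\tfrac{16}3\omega(R+|z_0|)\phi(z_0)\le\tfrac{16}3\omega(0.4R+0.25)\le4\omega R. \qquad\square$$

Let $X=x+\sigma\epsilon$ have density $\varphi$. Put

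$$\lambda=3B\sqrt mK^2\|\theta-\theta'\|,\qquad R_0=\sqrt mH+1+B,\qquad \bar R=R_0+\sqrt{2d+4\log L}.$$

Then $\Delta(X)\le\lambda(R_0+|\epsilon|)$. Since $\mathbb Ee^{\|\epsilon_t\|^2/4}=2^{d/2}$, Jensen's inequality gives $\mathbb E|\epsilon|^2\le2d+4\log L$. Thus $\mathbb E(R_0+|\epsilon|)^2\le\bar R^2$.

The map $\Psi$ of Lemma 3 is injective and preserves volume, and losses lie in $[0,1]$. Hence

$$\begin{aligned}\bar\ell_{\theta'}(x,y)&\ge\int_{\mathcal G}\ell_{\theta'}(\Psi z,y)\,\varphi(\Psi z)\,dz\\&\ge\bar\ell_\theta(x,y)-\frac{2\lambda\bar R}\alpha-\mathbb P(X\notin\mathcal G)-\int_{\mathcal G}(\varphi(z)-\varphi(\Psi z))_+\,dz .\end{aligned}\tag{9}$$

*Clearance.* Fix $t$, $i$ and one of the two kinks. Let $\xi$ be the component of $\epsilon_t$ along $U_i$, and let $\epsilon^\perp$ be $\epsilon$ with this component removed. Given $\epsilon^\perp$, the preactivation $[g_t]_i$ is a constant plus $\sigma\|U_i\|\xi$. Also $\Delta(X)\le\lambda(R_0+|\epsilon^\perp|+|\xi|)$ and $|\epsilon^\perp|\le|\epsilon|$. Lemma 7 with $\omega=\lambda K/\sigma$, followed by a union bound, gives

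$$\mathbb P(X\notin\mathcal G)\le8mLK\lambda\bar R/\sigma .$$

*Change of density.* On $\mathcal G$, let $v=\Psi X-X$. Its Euclidean norm in $\mathbb R^{Ld}$ is at most $\sqrt L\,\Delta(X)$, and

$$\Big(1-\frac{\varphi(X+v)}{\varphi(X)}\Big)_+\le\min\Big\{1,\ \frac{\|\epsilon\|\|v\|}\sigma+\frac{\|v\|^2}{2\sigma^2}\Big\}\le\frac{(\|\epsilon\|+1)\|v\|}\sigma .$$

By Cauchy–Schwarz, the last integral in (9) is at most $2L\sqrt d\,\lambda\bar R/\sigma$.

Altogether,

$$\bar\ell_\theta(x,y)-\bar\ell_{\theta'}(x,y)\le\frac{12m\sqrt d\,KL\,\lambda\bar R}{\sigma\alpha}.$$

Use $\bar R\le CBH\sqrt{md\log(2L)}$, and then exchange $\theta$ and $\theta'$. □

### C.2 Proof of Theorem 4

For $K\in\{2,4,8,\dots\}$, put $\eta=1/(n\Gamma_K)$ and $F_{\theta'}=\bar\ell_{\theta'}$. With probability at least $1-\delta$, inequality (8) holds on an $\eta$-net of $\Theta_K$ for every $K$. Given $\theta$, choose $K$ with $\kappa(\theta)\le K\le2\kappa(\theta)$. By Theorem 3, $\bar\ell_\theta$ is uniformly within $1/n$ of $F_{\theta'}$ for some net point $\theta'$. This gives (2). □

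## D PROOFS IN SECTION 3.4

### D.1 Proof of Theorem 5

Part (a) adapts bit extraction (Bartlett et al., 1998; Koiran & Sontag, 1998). Part (b) reads the digits of the bias of a coin by counting, an idea used by Siegelmann (1999).

**Common construction.** The matrix $U$ is diagonal. Its entries are $1$ on some *reading units* and $\mu=2B/K\in[0,1]$ on all other units. We will have $\|\theta\|\le B$, so Lemma 1 gives $\kappa\le K$. The clean input is $-1$ or $3$ on reading units and $0$ elsewhere.

Let $\gamma=1/2$ and $K=2B$ in part (b). In both parts, every coordinate of $\sigma\epsilon$ has modulus at most $\gamma$ with probability at least $0.99$. We work with input perturbations of this size, which include those allowed by $\ell^\gamma$. Each non-reading unit then receives, at each step, its own perturbation $\xi$ with $|\xi|\le\nu:=\mu\gamma\le1/2$.

Call a value *false* if it is $0$, and *true* if it lies in $[2,6]$. A reading unit has no bias and no incoming recurrent weights, so the input sets its truth value. A unit

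$$\rho\Big(5-4\sum_js_j+\xi\Big)$$

is a NOR gate. It equals $5+\xi$ if all its arguments $s_j$ are false, and $0$ if one of them is true. Unused units have bias $-1$ and stay at zero.

Let $M=\lfloor m/10\rfloor$. Take *selectors* $a_1,\dots,a_M,\bar a_1,\dots,\bar a_M$, each the negation of its own reading unit. For numbers $\omega_{ij}\in[0,2]$, take *cells*

$$o_j=\rho\Big(\frac15\sum_i(\omega_{ij}+1)a_i-M\bar a_j-1+\xi\Big),\qquad o=\sum_jo_j,$$

whose arguments come from the previous step. A cell is zero whenever its $\bar a_j$ was true. All selectors are true at time $1$, and $o=0$ at times $0,1,2$.

The *idle* input makes all selectors true. The *address* $(i,j)$ makes $a_i$ the only true selector in the first group and $\bar a_j$ the only false one in the second. Two steps after an idle input, $o=0$. Two steps after the address $(i,j)$,

$$o=\rho\big(\omega_{ij}+(\omega_{ij}+1)\xi/5+\xi'\big), \tag{10}$$

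where $\xi$ and $\xi'$ are the perturbations of $a_i$ and $o_j$.

In both constructions, all preactivations stay below $6$. All weights are $O(1)$, apart from one block $-MI$ of $W$. Hence $\|\theta\|,|x|\le Cm$.

**Proof of (a).** Let

$$f(s)=6\rho(s-1)-12\rho(s-3/2)+6\rho(s-2).$$

This function is 6-Lipschitz. It maps each of $I_0=[7/6,4/3]$ and $I_1=[5/3,11/6]$ onto $[1,2]$. Given bits $\beta_{ijl}$ for $0\le l<N$, we can therefore choose $\omega_{ij}$ whose $l$-th iterate $f^l(\omega_{ij})$ lies in $I_{\beta_{ijl}}$ for every $l$.

Three more units implement a register $s_t$. This is a linear function of $h_t$ that equals the current value of $o$ plus $f(s_{t-1})$, up to an error of $24\nu$. The register stays exactly zero until $o$ becomes nonzero.

The sequence indexed by $(i,j,l)$ presents the address $(i,j)$ at time $L-l-2$ and is idle otherwise. By (10), $|s_{L-l}-\omega_{ij}|\le2\nu$. Since $\nu\le6^{-N-2}$,

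$$|s_L-f^l(\omega_{ij})|\le7\cdot6^l\nu\le7/216 .$$

Add a unit $u=\rho(1+\xi)$, and take $y_L=(12(s_L-\frac32u),\,0)$. Both intervals are at distance $1/6$ from $3/2$. So the network outputs the bit $\beta_{ijl}$ with margin at least $1$. This shatters $M^2N$ sequences.

**Proof of (b).** Now $U=I$, and the perturbations are independent $N(0,\sigma_0^2)$ variables. The sequence indexed by $(i,j,l)$ presents the address $(i,j)$ at every step. It also presents the index $l$ in one-hot form on $O(\log L)$ further reading units. We take $\omega=\omega_{ij}\in[0.9,1.1]$, so the argument of $\rho$ in (10) is positive.

*Coins.* Feed $o$ into a chain of $P$ negations, with $P$ even. Follow one value along the chain. Its deviation from $1$ evolves by $z\mapsto\max\{-1,-4z+\xi\}$. Let $Z$ be the result of using the linear recursion $z\mapsto-4z+\xi$ instead, started from the argument in (10) minus $1$.

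The two recursions agree until the linear one first drops to $-1$ or below. From then on the chain alternates between false and true, while the linear recursion alternates in sign with modulus at least $1$. So if $|Z|\ge1$, the chain outputs the truth value of the statement $Z>0$.

Without conditioning on the size of the noise, $4^{-P}Z$ is Gaussian with mean $\omega-1$ and variance in $[\sigma_0^2,2\sigma_0^2]$. Different starting times use disjoint noise variables, so the corresponding $Z$ are i.i.d. Choose $P=O(\log L)$ with $4^{-P}/\sigma_0\le1/(100L)$. Then all of them satisfy $|Z|\ge1$ with probability at least $0.99$. The bias $\pi=\mathbb P(Z>0)$ is continuous in $\omega$ and takes every value in $[1/3,2/3]$.

*Counting.* When a coin is added to a $Q$-bit counter, a bit flips exactly if the coin and all lower bits are true. This is a layered NOR circuit of constant depth with $O(Q)$ gates. Close it into a loop. A second circuit of constant depth outputs bit $l$ of the counter and its negation, and $V$ reads these two gates.

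The counter value seen by the output at time $L$ is $S_0+S$ modulo $2^Q$. Here $S_0$ is a constant produced by the initial steps, and $S$ counts the heads among a fixed number $N'\in[cL,L]$ of the i.i.d. coins. Take $Q=\lfloor\log_2(N'/3)\rfloor$, and let $l_0$ be the least integer with $2^{l_0}>10\sqrt{N'}$.

Prescribing bits $l_0,\dots,Q-1$ selects an interval of length $2^{l_0}$ modulo $2^Q$. Since $N'/3\ge2^Q$, we can choose $\omega_{ij}$ so that $S_0+N'\pi$ is congruent to its midpoint. By Chebyshev's inequality, $|S-N'\pi|\le5\sqrt{N'}$ with probability at least $0.99$.

The three failure probabilities sum to at most $0.03$. Outside these events, the prescribed bit is output with margin at least $2$. We have used $5M+O(\log L)\le m$ units and shattered $M^2(Q-l_0)\ge cm^2\log L$ sequences. □

### D.2 Proof of Corollary 1

Let $K=\kappa(\theta)$, $B\ge\max\{2,\|\theta\|\}$, $\chi=\gamma/(8mdK)$ and $\eta=\min\{\chi,\alpha\}/(3B\sqrt mK^2)$. The states of the automaton form a finite $\eta$-net of $[0,H]^m$ that contains the initial state $0$.

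In state $\tilde h_{t-1}$, on the letter $x_t$, use Lemma 4 to fix $\hat x_t$ within $\gamma/2$ of $x_t$ such that every coordinate of $\tilde g_t=U\hat x_t+W\tilde h_{t-1}+b$ is at distance at least $\chi$ from $\{0,H\}$. Move to a net point $\tilde h_t=\rho_H(\tilde g_t)-f_t$ with $\|f_t\|\le\eta$. These choices depend only on the state and the letter.

Apply Lemma 2 to $f$ and the masks of the $\tilde g_t$. Then $\|We_{t-1}+Uv_t\|<\chi$ for all $t$. By induction, as in Appendix B.2, the run of $\theta$ on $\hat x+v$ satisfies $h_t=\tilde h_t+e_t$.

Since $|\hat x+v-x|\le\gamma$, this run has margin at least $\alpha$ at $y(x)$. Since $2B\|e_L\|<\alpha$, the largest coordinate of $V\tilde h_L$ is $y(x)$. So the final state of the automaton determines the label. □
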